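\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\dR}{d_{\mathrm R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\sgn}{sgn}

\title{Rigidity of Linear Classification Problems\\ under the Risk Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
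The Risk distance of M\'emoli, Vose and Williamson compares supervised learning problems through their losses alone. We ask whether it nevertheless remembers the features of a linear classification problem. For arbitrary inputs, the smallest distance between problems with $m$ and $m+1$ features is exactly $1/(m+1)$. For Gaussian inputs, adding features moves a problem by at least $1/3$ in every dimension, and this constant is optimal. Our main result is a rigidity theorem. If a linear classification problem is within a small distance $\eps$ of one with centered log-concave inputs, then the two have the same number of features. If there are at least three, their predictors are matched by a linear isomorphism with error $O(\sqrt\eps\log^2(1/\eps))$. The constants do not depend on the dimension, and no moments are required of the first problem. Rigidity fails when log-concave inputs are replaced by Cauchy inputs.
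\end{abstract}

\noindent\textbf{Keywords:} Risk distance, linear classification, rigidity, identifiability, Borsuk--Ulam theorem

\section{Introduction}

A practitioner who fits a linear classifier must first decide which features to give it. Features are added, dropped and transformed, and different choices can lead to classifiers that behave almost identically.

\citet{MVW} introduced the \emph{Risk distance} $\dR$ to measure the effect of changes to a supervised learning problem. They bound it from above under changes to the loss, the joint law and the predictor set, and they mention feature engineering as a change for which little theory exists. Their distance makes no reference to features. It compares two problems through a coupling of their observations and a correspondence between their predictors, and neither has to respect linear structure or even be continuous. Borrowing their term, we call such a pair a \emph{dictionary}.

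We study two questions about what survives this comparison.
\begin{itemize}
\item \textbf{Question 1}: How far does adding a feature move a problem?
\item \textbf{Question 2}: If two linear classification problems are close, must the dictionary between them be nearly linear?
\end{itemize}
The difficulty in both is to find an answer that does not deteriorate as the number of features grows.

\subsection{Overview of our approach.}
For Question~1, the Borsuk--Ulam theorem yields a predictor of the larger problem that is close to several predictors of the smaller one, whose weight vectors surround the origin. We then bound how close a single predictor can be to all members of such a family.

For Question~2, we use the fact that $f+g$ has the sign of $f$ and $g$ wherever those signs agree. A good dictionary therefore almost preserves collinearity, and projective geometry makes it almost linear on each three-dimensional subspace. These local maps must then be replaced by a single map without a loss depending on the dimension. We obtain that map by least squares regression under the coupling. The features being regressed need not be integrable, so we first find one event of large probability on which all their linear combinations are controlled.

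\subsection{Previous approaches.}
To our knowledge neither question has been considered for the Risk distance. The closest work falls into four groups.
\begin{itemize}
\item \textbf{Distances between spheres.} With Gaussian inputs, the predictors form a round sphere under the disagreement metric. The Gromov--Hausdorff bound of \citet[Theorem~B]{LMS} then gives $\dR\ge\arccos(-1/m)/2\pi$ between Gaussian problems of dimensions $2\le m<n$. This equals $1/3$ for $m=2$ and decreases to $1/4$. Our lower bounds follow the pattern of combining the Borsuk--Ulam theorem with a Jung-type lemma, as in that paper and in the study of consecutive spheres by \citet{KLM}.
\item \textbf{Dimension complexity.} Topological lower bounds on the dimension needed to represent a concept class appear in \citet{CMW} and \citet{FHV}. They concern exact representations, or reductions valid for all realizable distributions. \citet{KMS} study approximate representations, including under a fixed distribution. Our concern is to detect a difference of a single dimension, under one distribution and at constant error.
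\item \textbf{Linear identifiability.} Learned representations are known to be approximately linearly related when their logits are close \citep{Nielsen}, or under bi-Lipschitz hypotheses with constants depending on the dimension \citep{Nelson}. We assume only that signs usually agree, under an arbitrary matching of the classifiers.
\item \textbf{Almost linear maps.} \citet{KLOS} prove a probabilistic fundamental theorem of projective geometry over finite fields. Over the reals, dimension-free stability often fails: an almost isometry of a Euclidean ball can be far from every isometry \citep{Mat}. Our proof adapts the doubling argument of \citet{Hyers} and the exhaustion argument behind the factorization theorem of \citet{Nik}. The idea of extracting convexity from estimates on random signed sums comes from quasi-Banach space theory \citep{Kalton}.
\end{itemize}

\subsection{Our contributions.}
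Section~\ref{sec:cost} addresses Question~1. The least distance between problems of dimensions $m$ and $m+1$ is $1/(m+1)$ (Proposition~\ref{prop:general}). If the smaller problem has Gaussian inputs, the distance is at least $1/3$, whatever the labels and whatever the larger problem (Theorem~\ref{thm:third}). An explicit coupling attains $1/3$ when $m=2$. It also shows that, in any dimension, a Gaussian problem with two irrelevant features moves by at most $5/12$ when a third is added (Theorem~\ref{thm:sharp}).

Section~\ref{sec:rigidity} answers Question~2. Theorem~\ref{thm:main}, our main result, states that every good dictionary between a \emph{regular} problem and an arbitrary linear classification problem is close to a linear isomorphism, uniformly in the dimension. Problems with centered log-concave inputs are regular. In particular, a dimension-free gap holds whether the regular problem is the smaller or the larger of the two. Proposition~\ref{prop:cauchy} shows that heavy tails allow arbitrarily good dictionaries that stay far from all linear maps.

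\section{Background}

\subsection{The Risk Distance}
We recall the definitions of \citet{MVW}. A \emph{problem} is a tuple $P=(X,Y,\eta,\ell,H)$, where $\eta$ is a probability measure on $X\times Y$, $\ell$ is a loss function, and $H$ is a set of predictors $X\to Y$. Let $P'$ be a second problem, $\gamma$ a coupling of $\eta$ and $\eta'$, and $R\subseteq H\times H'$ a correspondence, that is, a relation projecting onto both factors. The \emph{risk distortion} of the dictionary $(R,\gamma)$ and the \emph{Risk distance} are
\[
\dis(R,\gamma):=\sup_{(h,h')\in R}\int\big|\ell(h(x),y)-\ell'(h'(x'),y')\big|\,d\gamma,
\qquad \dR(P,P'):=\inf_{R,\gamma}\dis(R,\gamma).
\]

\subsection{Linear Classification Problems}
Call a random vector \emph{nondegenerate} if it lies in each hyperplane through the origin with probability zero.

\begin{definition}
A \emph{linear classification problem of dimension $n$} is a problem $(\R^n,\{-1,1\},\eta,\ell,H)$ in which the input is nondegenerate, $\ell$ is the 0-1 loss, and $H$ consists of the predictors $h_w(x):=\sgn\ip wx$ for $w\neq0$. (We set $\sgn0=1$.) Its \emph{signed input} is the random vector $Z:=yx$, where $(x,y)$ has law $\eta$.
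\end{definition}

No relationship between the label and the input is assumed. An invertible linear change of input coordinates moves such a problem a distance zero.

\begin{notation}
From now on, $P$ and $P'$ are linear classification problems of dimensions $n$ and $m$, with signed inputs $Z$ and $Z'$. We write $Z_w:=\ip wZ$ and $Z'_v:=\ip v{Z'}$, and we use $\angle(a,b)\in[0,\pi]$ for the angle between two vectors. For almost surely nonzero random variables $f,g$ on one probability space, set
\[d(f,g):=\Pb(fg<0).\]
This is a pseudometric. By nondegeneracy, $d(Z_w,g)$ is continuous in $w\neq0$.
\end{notation}

The loss of $h_w$ is almost surely the indicator of $\{Z_w<0\}$. Hence
\begin{equation}\label{eq:dis}
\dis(R,\gamma)=\sup_{(h_w,h'_v)\in R}d(Z_w,Z'_v),
\end{equation}
with probabilities computed under $\gamma$. By the gluing lemma, every coupling of $Z$ and $Z'$ comes from a coupling of $\eta$ and $\eta'$. We may therefore work with signed inputs throughout. If the input is a standard Gaussian vector, then for any labels
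\begin{equation}\label{eq:angle}
d(Z_a,Z_b)=\angle(a,b)/\pi .
\end{equation}

\section{The Cost of a Feature}\label{sec:cost}

Both lower bounds in this section start from the Borsuk--Ulam theorem: if $m<n$, every odd continuous map $S^{n-1}\to\R^m$ has a zero.

\begin{lemma}\label{lem:BU}
Suppose $m<n$ and $\dR(P,P')<r$. Then there are a coupling, a vector $w\in S^{n-1}$, and at most $m+1$ vectors $v_i\in S^{m-1}$, with positive weights $\lambda_i$ summing to one, such that
\[\sum_i\lambda_iv_i=0\qquad\text{and}\qquad d(Z_w,Z'_{v_i})<r\ \text{ for all }i.\]
\end{lemma}
\begin{proof}
Fix a dictionary of distortion less than $r$. The open sets $\{w: d(Z_w,Z'_v)<r\}$ cover $S^{n-1}$. Choose a finite subcover indexed by a set $J\subseteq S^{m-1}$ with $J=-J$. The map
\[w\mapsto\sum_{v\in J}\big(r-d(Z_w,Z'_v)\big)_+\,v\]
is odd and continuous, so it vanishes at some $w$. The coefficients there are not all zero, and Carath\'eodory's theorem reduces their number to at most $m+1$.
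\end{proof}

\subsection{Arbitrary Inputs}
Without assumptions on the inputs, a feature can cost very little.

\begin{proposition}\label{prop:general}
If $m<n$, then $\dR(P,P')\ge1/(m+1)$. For each $m\geq1$, equality holds for some pair of problems with $n=m+1$.
\end{proposition}
\begin{proof}
In Lemma~\ref{lem:BU} we have $\sum_i\lambda_iZ'_{v_i}=0$, so almost surely both signs occur among the $Z'_{v_i}$. One of them disagrees with $Z_w$. Hence $1\le\sum_id(Z_w,Z'_{v_i})<(m+1)r$.

For equality, let the label be constant, let $T$ be uniform on $[0,1]$, and take $Z'=(1,T,\dots,T^{m-1})$ and $Z=(1,T,\dots,T^m)$. Every $Z'_v$ is some $Z_w$. A polynomial with fewer than $m$ sign changes in $(0,1)$ has, almost everywhere, the sign of a polynomial of degree less than $m$. One with $m$ sign changes cuts $(0,1)$ into $m+1$ intervals. Reversing its sign on the shortest interval removes at least one sign change, at a cost of at most $1/(m+1)$.
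\end{proof}

\subsection{Gaussian Inputs}

\begin{theorem}[Gaussian Gap]\label{thm:third}
If $m<n$ and the input of $P'$ is a centered Gaussian vector, then $\dR(P,P')\ge1/3$.
\end{theorem}
\begin{proof}
We may assume that the Gaussian is standard. Suppose the conclusion fails, and apply Lemma~\ref{lem:BU} with $r=1/3$. By \eqref{eq:angle} and the triangle inequality, all the angles $\angle(v_i,v_j)$ are less than $2\pi/3$.

On $(0,2\pi/3]$ we have $\theta>\tan(\theta/2)$, so $(1-\cos\theta)/\theta$ is increasing there. Comparison with the right endpoint gives
\[\theta/\pi\ge\tfrac49(1-\cos\theta)\qquad(0\le\theta\le2\pi/3).\]
This is the inequality of \citet{GW}, with the better constant available on a shorter interval. For $s_i:=\sgn Z'_{v_i}$ it yields
\[\E[s_is_j]=1-\tfrac2\pi\angle(v_i,v_j)\le\tfrac19+\tfrac89\ip{v_i}{v_j}.\]
Since $\sum_i\lambda_iv_i=0$, it follows that $\E(\sum_i\lambda_is_i)^2\le1/9$. On the other hand,
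\[\E\Big[\sgn(Z_w)\sum_i\lambda_is_i\Big]=\sum_i\lambda_i\big(1-2d(Z_w,Z'_{v_i})\big)>\tfrac13,\]
which contradicts the Cauchy--Schwarz inequality.
\end{proof}

The constant cannot be improved.

\begin{theorem}[Adding Irrelevant Features]\label{thm:sharp}
Let $m\ge2$. Suppose that the input of $P'$ is standard Gaussian, and that its last two coordinates are independent of the remaining coordinates and the label, taken jointly. Let $P$ be obtained by appending one or two further independent standard Gaussian features. Then
\[\tfrac13\le\dR(P,P')\le\tfrac5{12}.\]
If $m=2$, then $\dR(P,P')=1/3$.
\end{theorem}

The obvious coupling, which forgets the new features, has distortion at least $1/2$. We do better by encoding the new features in the tripled polar angle of two old ones. This is inspired by the correspondences with which \citet{LMS} showed that $S^1$ is at Gromov--Hausdorff distance $\pi/3$ from both $S^2$ and $S^3$. Here the observations must be coupled as well. The proof is in Appendix~\ref{app:sharp}.

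\section{Rigidity}\label{sec:rigidity}

The proof of Theorem~\ref{thm:third} uses the geometry of the smaller problem. It does not exclude that some ingenious choice of fewer features imitates a Gaussian problem. We now rule this out by determining what good dictionaries look like.

\subsection{Regular Problems}

\begin{definition}
Let $K\ge1$. A random vector $Z$ in $\R^n$ is \emph{$K$-regular} if the following hold for all unit vectors $a,b,c$ and all $t>0$.
\begin{enumerate}
\item[(R1)] $\E Z_a^2=1$ and $\Pb(|Z_a|>t)\le Ke^{-t/K}$.
\item[(R2)] $\Pb(|Z_a|\le t)\le Kt$.
\item[(R3)] The probability that $Z_a,Z_b,Z_c$ all have the same sign lies between $K^{-1}$ and $K$ times the corresponding probability for a standard Gaussian vector.
\end{enumerate}
A linear classification problem is \emph{$K$-regular} if its signed input is $K$-regular after an invertible linear change of coordinates.
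\end{definition}

Multiplying $Z$ by an arbitrary random sign preserves these conditions, so regularity does not depend on the labels. Applying (R3) to $(a,a,-b)$ gives
\begin{equation}\label{eq:compare}
K^{-1}\angle(a,b)\le\pi\,d(Z_a,Z_b)\le K\angle(a,b).
\end{equation}

\begin{example}\label{ex:logconcave}
A problem whose input has a log-concave density and mean zero is $K$-regular for an absolute constant $K$. Indeed, after a linear change of coordinates the input is isotropic, and its marginals are isotropic and log-concave. In dimension at most three, every such density $p$ satisfies $c\,1_{\{|x|\le c\}}\le p(x)\le Ce^{-c|x|}$ with absolute constants \citep{LV,KS}. Dimension one gives (R1) and (R2), and integration in polar coordinates gives (R3).
\end{example}

\subsection{Linearity of Dictionaries}
An invertible linear map $A$ defines the correspondence $R_A:=\{(h_{Av},h'_v):v\neq0\}$.

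\begin{theorem}[Rigidity]\label{thm:main}
For each $K$ there are constants $\eps_K,C_K>0$ with the following property. Let $P$ be $K$-regular, let $P'$ be any linear classification problem, and let $(R,\gamma)$ be a dictionary with $\dis(R,\gamma)\le\eps$, where $0<\eps\le\eps_K$. Then $m=n$. If moreover $n\ge3$, there is an invertible linear map $A$ with
\[\dis(R_A,\gamma)\le C_K\sqrt\eps\,\log^2(1/\eps).\]
\end{theorem}

The coupling is the same in the hypothesis and the conclusion. Hence $R$ itself is nearly linear: whenever $(h_w,h'_v)\in R$, the predictors $h_w$ and $h_{Av}$ disagree with probability at most $\eps+\dis(R_A,\gamma)$.

\begin{corollary}[Invariance of Dimension]
There is an absolute constant $\eps_0>0$ such that two linear classification problems of different dimensions are at Risk distance at least $\eps_0$ whenever either one has centered log-concave inputs.
\end{corollary}

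\begin{remark}
Theorem~\ref{thm:main} also recovers the features. Multiplying each observation by its own positive scalar changes no loss, so we should look at ratios of features. For $v_0\ne0$, a given $t\in\R$ lies strictly between $Z'_v/Z'_{v_0}$ and $Z_{Av}/Z_{Av_0}$ only if the two problems disagree at $v_0$ or at $v-tv_0$. Integrating against $dt/(1+t^2)$ and cancelling the labels gives
\[\int\left|\arctan\frac{\ip v{x'}}{\ip{v_0}{x'}}-\arctan\frac{\ip{Av}x}{\ip{Av_0}x}\right|d\gamma\le2\pi\dis(R_A,\gamma).\]
\end{remark}

The linear map is constructed from only one direction of the correspondence.

\begin{theorem}[Linearization]\label{thm:linear}
Let $Z$ be $K$-regular in $\R^n$, and let $Z'$ be a nondegenerate vector in $\R^m$ on the same probability space, with $m\ge3$. Let $0<\eps\le\eps_K$. Suppose that for every $v\neq0$ there is a $w\neq0$ with $d(Z'_v,Z_w)\le\eps$. Then there is an injective linear map $A:\R^m\to\R^n$ such that
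\[d(Z'_v,Z_{Av})\le C_K\sqrt\eps\,\log^2(1/\eps)\qquad\text{for all }v\neq0.\]
\end{theorem}

Appendix~\ref{app:linear} contains the proof.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eps_K<1/3$. If $m\le2$, then Proposition~\ref{prop:general}, applied in whichever order is appropriate, forces $m=n$. If $m\ge3$, choose coordinates in which $Z$ is $K$-regular. By \eqref{eq:dis}, Theorem~\ref{thm:linear} applies, and it remains to show that $A$ is onto. Given $w\ne0$, choose $v$ with $(h_w,h'_v)\in R$. Then $d(Z_w,Z_{Av})\le\eps+C_K\sqrt\eps\log^2(1/\eps)$. For small $\eps_K$, inequality \eqref{eq:compare} gives $\angle(w,Av)<\pi/2$. So no nonzero vector is orthogonal to the image of $A$.
\end{proof}

\subsection{Limits of Rigidity}
Dimension two is a true exception. Every odd homeomorphism of the circle carries half-circles to half-circles, and so produces a dictionary of distortion zero, whether or not it comes from a linear map.

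Some hypothesis on the inputs is needed too. Proposition~\ref{prop:general} shows this for the conclusion $m=n$. Linearity can fail even when the dimensions agree and the features are independent.

\begin{proposition}[Heavy Tails]\label{prop:cauchy}
For $s\in(0,1)$, choose $n=n(s)$ so that $n^s\to\infty$ as $s\to0$. Let $Z$ have $n$ independent standard Cauchy coordinates. Let $M:\R^n\to\R^n$ apply $t\mapsto t|t|^s$ to each coordinate, and set $Z':=M(Z)$. Then
\[\lim_{s\to0}\ \sup_{w\ne0}d\big(Z'_{M(w)},Z_w\big)=0,\qquad\text{but}\qquad\liminf_{s\to0}\ \inf_{A\in\mathrm{GL}_n}\ \sup_{v\ne0}d(Z'_v,Z_{Av})>0.\]
\end{proposition}

The map $M$ is the Mazur map, which \citet{KO} use to compare $\ell_p$ spaces with nearby exponents. See Appendix~\ref{app:cauchy} for the proof.

\section{Discussion}
The Risk distance permits arbitrary relabelings of observations and predictors. Near a regular linear classification problem of dimension at least three, the only good dictionaries to other linear classification problems are nevertheless close to linear changes of features. Three questions remain open.
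\begin{itemize}
\item \emph{The modulus of rigidity.} We do not claim that the exponent $1/2$ in Theorem~\ref{thm:main} is optimal, and our proof gives only a small value of $\eps_K$. Is the bound linear in $\eps$ up to logarithms?
\item \emph{The exact cost of a feature.} For $m\ge3$, where in $[1/3,5/12]$ does the distance of Theorem~\ref{thm:sharp} lie?
\item \emph{The other direction of the dictionary.} Suppose only that every Gaussian halfspace in $\R^n$ is approximated, to within a small absolute constant, by a linear threshold of $m$ given features. Must $m\ge n$? Theorem~\ref{thm:linear} uses the opposite hypothesis.
\end{itemize}

\appendix
\section{Relegated Proofs}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
The lower bound is Theorem~\ref{thm:third}. For the upper bounds, it suffices to give a coupling under which every predictor of either problem has a partner within the stated distance.

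\paragraph{The case $m=2$, $n=4$.}
Both signed inputs are standard Gaussian. Identify $\R^2$ with $\mathbb C$. Let $\Theta$ be uniform on the circle, let $U$ be uniform on $[-\pi/3,\pi/3]$, and let $\rho_1,\rho_2$ be distributed as the length of a planar standard Gaussian, all four being independent. Set
\[Z':=\rho_1e^{i\Theta},\qquad Z:=\big(\rho_1e^{i(\Theta+U)},\ \rho_2e^{3i\Theta}\big).\]
Given $3\Theta$, the angle $\Theta$ is uniform on three equally spaced points, so $\Theta+U$ is uniform on the circle. Thus $Z$ is standard Gaussian. For any $v\ne0$ we have $d(Z'_v,Z_{(v,0)})=\E|U|/\pi=1/6$.

Now fix $w=(w_1,w_2)\neq0$. After shifting $\Theta$ by a constant, we can write
\[Z_w=|w_1|\rho_1\cos(\Theta+U-\psi)-|w_2|\rho_2\cos3\Theta .\]
Three shifts, spaced $2\pi/3$ apart, achieve this form, and we take one with $|\psi|\le\pi/3$. By the symmetry $(\Theta,U)\mapsto(-\Theta,-U)$, we may assume $\psi\ge0$. Choose $v$ so that $Z'_v=\rho_1\cos\Theta$ in the shifted variable. We claim that $d(Z_w,Z'_v)\le1/3$.

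Both variables change sign under $\Theta\mapsto\Theta+\pi$, so we may condition on $\cos3\Theta>0$. Then $\Theta=2\pi J/3+T$, where $J$ is uniform on $\{-1,0,1\}$ and $T$ is independent and uniform on $(-\pi/6,\pi/6)$. Moreover, $Z'_v>0$ exactly when $J=0$. Writing $L:=\{Z_w>0\}$, we obtain
\begin{equation}\label{eq:lune}
d(Z_w,Z'_v)=\tfrac13+\Pb(L)-2\,\Pb(L\cap\{J=0\}).
\end{equation}

Condition further on $\rho_1$, $\rho_2$ and $t:=|T|$. The angle $\phi:=\Theta+U$ is uniform on the circle and independent of the sign of $T$. The event $J=0$ says that $|\phi-T|\le\pi/3$. The event $L$ says that $\phi$ lies in an arc $I=(\psi-r,\psi+r)$, where $r\in[0,\pi/2]$ does not depend on the sign of $T$. Conditionally, therefore, $2\pi\,\Pb(L)=2r$ and
\begin{align*}
4\pi\,\Pb(L\cap\{J=0\})&=\big|I\cap\{|\phi-t|\le\tfrac\pi3\}\big|+\big|I\cap\{|\phi+t|\le\tfrac\pi3\}\big|\\
&=\big|I\cap\{|\phi|\le\tfrac\pi3-t\}\big|+\big|I\cap\{|\phi|\le\tfrac\pi3+t\}\big|.
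\end{align*}
The last two lengths are nonincreasing in $\psi\in[0,\pi/3]$. At $\psi=\pi/3$, the left endpoint of $I$ is at least $-\pi/6\ge t-\pi/3$, so they equal $(r-t)_+$ and $r+\min(r,t)$. These sum to $2r$. Hence $2\,\Pb(L\cap\{J=0\})\ge\Pb(L)$, and \eqref{eq:lune} proves the claim.

\paragraph{The remaining cases.}
For $m=2$ and $n=3$, delete the last real coordinate of $Z$. This only restricts $w$ to a subspace containing all the vectors $(v,0)$.

For $m>2$, each signed input splits into its first $m-2$ coordinates and an independent standard Gaussian block. Couple the first blocks identically and the second blocks as above. Suppose that a weight vector $(u_1,u_2)$ of either problem makes angle $\alpha$ with the first block. If $u_1$ or $u_2$ vanishes, it has a partner within $1/3$. Otherwise, by \eqref{eq:angle}, the partner of $(u_1,0)$ is within $\alpha/\pi$ of it, and the partner of $(0,u_2)$ is within $(1/2-\alpha/\pi)+1/3$. These bounds sum to $5/6$, so one of them is at most $5/12$. \qed

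\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
In this proof all constants, including those in $O(\cdot)$ and $\asymp$, depend only on $K$. We take $\eps$ sufficiently small in terms of $K$ and put $\delta:=\sqrt\eps$.

Let $F:=\{Z'_v:v\in\R^m\}$. This is an $m$-dimensional space of random variables, and its nonzero elements are almost surely nonzero. For each nonzero $f\in F$, choose a unit vector $w_f$ with $d(f,Z_{w_f})\le\eps$, in such a way that $w_{tf}=\sgn(t)\,w_f$ for $t\neq0$.

\subsubsection*{Step 1: Linearity on three-dimensional subspaces}

\begin{lemma}\label{lem:between}
Suppose that $\theta:=\angle(w_f,w_g)$ is bounded away from $0$ and $\pi$ by a constant. Let $h\ne0$ be a nonnegative combination of $f$ and $g$, and set $\alpha:=\angle(w_f,w_h)$ and $\beta:=\angle(w_h,w_g)$. Then $\alpha+\beta=\theta+O(\eps)$ and
\[w_h=\frac{\sin\beta}{\sin(\alpha+\beta)}\,w_f+\frac{\sin\alpha}{\sin(\alpha+\beta)}\,w_g+O(\delta).\]
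In particular, the two coefficients are nonnegative and bounded.
\end{lemma}
\begin{proof}
The variables $f,g,-h$ almost surely do not all have the same sign. So $Z_{w_f},Z_{w_g},-Z_{w_h}$ have the same sign with probability at most $3\eps$. By \eqref{eq:angle}, the corresponding Gaussian probability is $(\alpha+\beta-\theta)/2\pi$. Thus (R3) gives $0\le\alpha+\beta-\theta\le6\pi K\eps$. Expanding the square, and using $\sin^2(\alpha+\beta)=\sin^2\alpha+\sin^2\beta+2\sin\alpha\sin\beta\cos(\alpha+\beta)$, we find
\[\big|\sin\beta\,w_f+\sin\alpha\,w_g-\sin(\alpha+\beta)\,w_h\big|^2=2\sin\alpha\sin\beta\,\big(\cos\theta-\cos(\alpha+\beta)\big)=O(\eps).\]
Since $\sin(\alpha+\beta)\asymp1$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:local}
For each three-dimensional subspace $V\subseteq F$, there is an injective linear map $B_V:V\to\R^n$ such that $w_f=B_Vf/|B_Vf|+O(\delta)$ for all nonzero $f\in V$.
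\end{lemma}
\begin{proof}
\emph{Choosing a frame.} Take any nonzero $f_1\in V$. By continuity there is an $f_2\in V$ with $d(f_1,f_2)=1/2$. The Borsuk--Ulam theorem, applied to $f\mapsto(1-2d(f,f_1),\,1-2d(f,f_2))$, gives an $f_3\in V$ at distance $1/2$ from both.

The variables $\sgn f_i$ are pairwise orthogonal. Hence, for any signs $\sigma_i$, the three variables $\sigma_if_i$ have a common sign with probability exactly $1/4$. In particular the $f_i$ are linearly independent.

Write $w_i:=w_{f_i}$, and let $u=\sum_ix_iw_i$ with $|x_j|=\max_i|x_i|=1$. Taking $\sigma_i=\sgn x_i$, we see that $|Z_u|\ge|Z_{w_j}|$ with probability at least $1/4-3\eps$. By (R2), $|Z_u|\ge1/(16K)$ with probability at least $1/8$. Since $|u|^2=\E Z_u^2$, we conclude that
\begin{equation}\label{eq:frame}
\Big|\sum_ix_iw_i\Big|\asymp|x|\qquad\text{for all }x\in\R^3.
\end{equation}

For $j=2,3$, rescale $f_j$ by a positive number so that $d(f_1+f_j,f_1)=1/4$. Then also $d(f_1+f_j,f_j)=1/4$. By \eqref{eq:compare}, \eqref{eq:frame} and Lemma~\ref{lem:between},
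\[w_{f_1+f_j}=a_jw_1+b_jw_j+O(\delta)\qquad\text{with }a_j,b_j\asymp1.\]
Identify $V$ with $\R^3$, so that $f_i$ becomes the basis vector $e_i$. Define $B=B_V$ by $Be_1:=w_1$ and $Be_j:=(b_j/a_j)w_j$ for $j=2,3$. By \eqref{eq:frame} we have $|Bq|\asymp|q|$. An identity $Bp=Bp'+O(\delta)$ can therefore be read coordinate by coordinate.

For $|p|\asymp1$, write $q\rightsquigarrow p$ if $w_q=\lambda Bp+O(\delta)$ for some $\lambda\ge0$. Necessarily $\lambda\asymp1$. Our goal is to show that $q\rightsquigarrow q$ for all unit vectors $q$. We know this relation for $\pm e_i$ and $\pm(e_1+e_j)$.

\emph{An approximate Cauchy equation.} By Lemma~\ref{lem:between}, there are functions $\varphi,\chi:[0,1]\to[0,1]$, with $\varphi(0)=0$ and $\varphi(1)=1$, such that
\[(1,s,0)\rightsquigarrow(1,\varphi(s),0),\qquad(1,0,t)\rightsquigarrow(1,0,\chi(t)).\]
The point $(1,s,t)$ is a nonnegative combination of $(1,s,0)$ and $e_3$, and also of $(1,0,t)$ and $e_2$. Up to $O(\delta)$, the vector $w_{(1,s,t)}$ is thus of both forms $B(a,a\varphi(s),b)$ and $B(a',b',a'\chi(t))$. Comparing coordinates gives
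\[(1,s,t)\rightsquigarrow(1,\varphi(s),\chi(t)).\]
Similarly, $(0,-1,1)$ is the sum of $-e_2$ and $e_3$, and also of $-(e_1+e_2)$ and $e_1+e_3$. Comparing $(0,-a,b)$ with $(b'-a',-a',b')$ gives $(0,-1,1)\rightsquigarrow(0,-1,1)$.

For $s,t\ge0$ with $s+t\le1$, apply Lemma~\ref{lem:between} to $(1,s,t)=(1,s+t,0)+t(0,-1,1)$. We obtain
\[\lambda(1,\varphi(s),\chi(t))=a(1,\varphi(s+t),0)+b(0,-1,1)+O(\delta),\qquad\lambda\asymp1.\]
The first coordinate and the sum of the other two yield
\[\varphi(s)+\chi(t)=\varphi(s+t)+O(\delta).\]
Setting $s=0$ shows that $\chi=\varphi+O(\delta)$. So the bounded function $r(s):=\varphi(s)-s$ satisfies $2r(s)=r(2s)+O(\delta)$ and $r(1-s)=-r(s)+O(\delta)$ for $s\le1/2$. Hence $\sup|r|\le\frac12\sup|r|+O(\delta)$, which gives $r=O(\delta)$. We have proved $q\rightsquigarrow q$ for all $q$ with $|q|\asymp1$ in the cone $\Gamma$ spanned by $e_1$, $e_1+e_2$ and $e_1+e_3$.

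\emph{Leaving the cone.} Fix linearly independent vectors $c_1,c_2,c_3$ and a radius $\tau>0$ such that the closed balls of radius $\tau$ about the $c_i$ lie in the interior of $\Gamma$. Let $q$ be a unit vector. By Cramer's rule, after renumbering, $|\det(q,c_1,c_2)|$ is bounded below by an absolute constant. Apply Lemma~\ref{lem:between} to $\tau q=(c_i+\tau q)+(-c_i)$. For $i=1,2$ we obtain
\[w_q=B(\lambda_iq+\mu_ic_i)+O(\delta)\qquad\text{with }\lambda_i\ge0.\]
Comparing these two expressions in the basis $q,c_1,c_2$ gives $\mu_1=O(\delta)$. Hence $q\rightsquigarrow q$.
\end{proof}

\subsubsection*{Step 2: From signs to values}
Fix a nonzero $f_0\in F$, and write $w_0:=w_{f_0}$ and $g_0:=Z_{w_0}$. From now on, $V$ denotes a three-dimensional subspace containing $f_0$. After rescaling $B_V$ and composing it with a rotation that is $O(\delta)$ from the identity in operator norm, we may assume $B_Vf_0=w_0$. By \eqref{eq:compare},
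\begin{equation}\label{eq:local}
d(f,Z_{B_Vf})=O(\delta)\qquad(0\ne f\in V).
\end{equation}

By (R1) and (R2), there is a constant $a\in(0,1)$ such that $\Omega_1:=\{a\le|g_0|\le1/a\}$ has probability at least $7/8$. Define a linear map from $F$ to the space of random variables by
\[Tf:=1_{\Omega_1}\,g_0\,f/f_0 .\]
Let $\Lambda:=C_1\log(1/\eps)$. By (R1), we can choose $C_1$ so that every unit vector $u$ satisfies
\begin{equation}\label{eq:tails}
\Pb(|Z_u|\ge a^2\Lambda)\le\eps\qquad\text{and}\qquad\big\|Z_u1_{\{|Z_u|>\Lambda\}}\big\|_{L^5}\le\eps .
\end{equation}

\begin{lemma}\label{lem:values}
Let $f\in V$ satisfy $|B_Vf|=1$, and put $g:=Z_{B_Vf}$. For a constant $C_2$,
\begin{align}
\Pb(|Tf|>\Lambda)&\le C_2\delta,\label{eq:large}\\
\E\Big[\,|Tf-1_{\Omega_1}g|\,1_{\{|Tf|\le\Lambda,\ |g|\le\Lambda\}}\Big]&=O(\delta\Lambda).\label{eq:small}
\end{align}
\end{lemma}
\begin{proof}
Fix $t\in\R$. If $t$ lies strictly between $f/f_0$ and $g/g_0$, then $f_0g_0<0$ or $(f-tf_0)(g-tg_0)<0$. By \eqref{eq:local}, this has probability $O(\delta)$, uniformly in $t$.

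If $|Tf|>\Lambda$, then $\Omega_1$ occurs and $|f/f_0|>a\Lambda$. Either $|g|\ge a^2\Lambda$, or one of $\pm a\Lambda$ lies strictly between the two ratios. This proves \eqref{eq:large}.

Wherever the integrand of \eqref{eq:small} is nonzero, both ratios lie in $[-\Lambda/a,\Lambda/a]$, and the integrand is at most $a^{-1}|f/f_0-g/g_0|$. Integrating the bound of the first paragraph over this interval proves \eqref{eq:small}.
\end{proof}

For each nonzero $f\in F$, choose a subspace $V(f)$ containing $f$ and $f_0$ that depends only on the line through $f$. Define
\[b(f):=B_{V(f)}f,\qquad N(f):=|b(f)|,\qquad N(0):=0.\]
Then $N(tf)=|t|N(f)$.

Let $V$ be any other subspace containing $f$ and $f_0$, and put $b=b(f)$ and $b'=B_Vf$. By Lemma~\ref{lem:values}, \eqref{eq:tails} and Markov's inequality, we have $|Tf-1_{\Omega_1}Z_b|=O(\delta\Lambda|b|)$ with probability at least $7/8$. The same holds for $b'$. Thus $|Z_{b-b'}|=O(\delta\Lambda(|b|+|b'|))$ with probability at least $5/8$. By (R2),
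\[|b-b'|=O\big(\delta\Lambda(|b|+|b'|)\big).\]
So on every $V$, the function $N$ agrees with the Euclidean norm $|B_V(\cdot)|$ up to a factor $1+O(\delta\Lambda)$. Any two elements of $F$ lie in some $V$. For small $\eps$, the parallelogram law therefore gives
\begin{equation}\label{eq:para}
\tfrac12\big(N(f+f')^2+N(f-f')^2\big)\le\sqrt2\,\big(N(f)^2+N(f')^2\big)\qquad(f,f'\in F).
\end{equation}

\subsubsection*{Step 3: One good event for all predictors}
The exceptional event in \eqref{eq:large} depends on $f$, and so far $Tf$ could be arbitrarily large there. We use \eqref{eq:para} to control it simultaneously for all $f$.

\begin{lemma}\label{lem:type}
Let $p_1,\dots,p_k>0$ have sum at most one, let $N(f_i)=1$, and let $\sigma_i$ be independent uniform signs. Then $S:=\sum_i\sigma_ip_i^{3/4}f_i$ satisfies $\E_\sigma N(S)^2\le\sqrt2$.
\end{lemma}
\begin{proof}
By Kraft's inequality, there is a binary tree whose leaves are the indices $i$, at depths $l_i:=\lceil\log_2(1/p_i)\rceil$. At each node with two children, the two partial sums are independent and symmetric. By \eqref{eq:para}, the expectation of $N^2$ at that node is at most $\sqrt2$ times the sum of the expectations at its children. Hence
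\[\E_\sigma N(S)^2\le\sum_i2^{l_i/2}p_i^{3/2}\le\sqrt2\sum_ip_i\le\sqrt2.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:event}
Put $\kappa:=3C_2\delta$. There is an event $\Omega_*\subseteq\Omega_1$ of probability at least $3/4$ such that, whenever $N(f)=1$ and $t\ge\Lambda$,
\[\Pb\big(\Omega_*\cap\{|Tf|>t\}\big)\le2\kappa\,(4\Lambda/t)^{4/3}.\]
\end{lemma}
\begin{proof}
Call an event $E$ \emph{bad} if $0<\Pb(E)\le\kappa$ and some $f$ with $N(f)=1$ satisfies
\[|Tf|>4\Lambda\big(2\kappa/\Pb(E)\big)^{3/4}\quad\text{on }E.\]
Take a maximal family of pairwise disjoint bad events. It is countable, and we claim that its union has probability at most $\kappa$.

Otherwise, finitely many members $E_1,\dots,E_k$ have total probability in $(\kappa,2\kappa]$. Let $f_i$ be their witnesses, put $p_i:=\Pb(E_i)/2\kappa$, and form $S$ as in Lemma~\ref{lem:type}. At a point of $E_i$, the $i$th term of $TS$ exceeds $4\Lambda$ in absolute value. So $|TS|>4\Lambda$ at that point for at least one value of $\sigma_i$, whatever the other signs are. Also $\Pb_\sigma(N(S)>4)\le1/8$ by Lemma~\ref{lem:type}. By Fubini's theorem,
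\[(\Pb\otimes\Pb_\sigma)\big(|TS|>4\Lambda,\ N(S)\le4\big)\ge\big(\tfrac12-\tfrac18\big)\kappa=\tfrac98C_2\delta .\]
But \eqref{eq:large}, applied for each fixed choice of signs, bounds the left side by $C_2\delta$. This contradiction proves the claim.

Let $\Omega_*$ be $\Omega_1$ with the union of the family removed. Its probability is at least $7/8-\kappa\ge3/4$. For $N(f)=1$ and $t\ge\Lambda$, the event $E:=\Omega_*\cap\{|Tf|>t\}$ has probability at most $\kappa$ by \eqref{eq:large}. By maximality it is not bad. So either $\Pb(E)=0$ or $t<4\Lambda(2\kappa/\Pb(E))^{3/4}$, which is the stated bound.
\end{proof}

\subsubsection*{Step 4: Regression}
Let $\Sigma:=\E[1_{\Omega_*}ZZ^{\mathsf T}]$. For a unit vector $u$, condition (R2) shows that $\Omega_*\cap\{|Z_u|>1/(4K)\}$ has probability at least $1/2$. Hence $\|\Sigma^{-1}\|\le32K^2$. Define
\[Af:=\Sigma^{-1}\,\E\big[1_{\Omega_*}(Tf)\,Z\big].\]
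The expectation exists because $1_{\Omega_*}Tf\in L^{5/4}$ by Lemma~\ref{lem:event}. The map $A$ is linear because $T$ is linear and $\Omega_*$ does not depend on $f$.

Let $N(f)=1$, $g:=Z_{b(f)}$ and $D:=1_{\Omega_*}(Tf-g)$. Then $Af-b(f)=\Sigma^{-1}\E[DZ]$. Outside the event $\{|Tf|\le\Lambda,\,|g|\le\Lambda\}$, we have
\[|D|\le2Y+2|g|1_{\{|g|>\Lambda\}},\qquad\text{where }Y:=1_{\Omega_*}|Tf|\,1_{\{|Tf|>\Lambda\}}.\]
Integrating the tail bound of Lemma~\ref{lem:event} gives $\E Y^q=O(\delta\Lambda^q)$ for $q=1$ and $q=5/4$. Together with \eqref{eq:tails} and \eqref{eq:small}, this yields
\[\|D\|_{L^1}=O(\delta\Lambda),\qquad\|D\|_{L^{5/4}}=O(\Lambda).\]
For every unit vector $u$, H\"older's inequality and \eqref{eq:tails} now give
\[|\E[DZ_u]|\le\Lambda\|D\|_{L^1}+\|D\|_{L^{5/4}}\big\|Z_u1_{\{|Z_u|>\Lambda\}}\big\|_{L^5}=O(\delta\Lambda^2).\]
By homogeneity, $|Af-b(f)|=O(\delta\Lambda^2)\,|b(f)|$ for all $f\neq0$. So $A$ is injective, and $\angle(Af,b(f))=O(\delta\Lambda^2)$. By \eqref{eq:compare} and \eqref{eq:local},
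\[d(f,Z_{Af})=O(\delta\Lambda^2)=O\big(\sqrt\eps\log^2(1/\eps)\big).\]
Identifying $F$ with $\R^m$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:cauchy}}\label{app:cauchy}
Recall that $Z_w$ has the law of $\|w\|_1$ times a standard Cauchy variable.

\paragraph{The dictionary is good.}
Let $\|w\|_1=1$, and write $Z_w=\sum_i\xi_i$, where $\xi_i$ is $w_i$ times the $i$th coordinate of $Z$. With $\psi_s(t):=t(|t|^s-1)$, we have $Z'_{M(w)}-Z_w=\sum_i\psi_s(\xi_i)$. The terms are independent and symmetric. If $w_i\neq0$, the density of $\xi_i$ is at most $|w_i|/(\pi t^2)$. For $\tau>0$, truncation and Chebyshev's inequality give
\[\Pb\big(|Z'_{M(w)}-Z_w|>\tau\big)\le\sum_i\E\min\Big(1,\frac{\psi_s(\xi_i)^2}{\tau^2}\Big)\le\int_\R\min\Big(1,\frac{\psi_s(t)^2}{\tau^2}\Big)\frac{dt}{\pi t^2}.\]
The integral depends on neither $w$ nor $n$. Since $|\psi_s(t)|\le|t|$ for $|t|\le1$, it tends to zero with $s$ by dominated convergence. As $\Pb(|Z_w|\le\tau)\le\tau$ and $\tau$ is arbitrary, the first assertion follows.

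\paragraph{No linear map is good.}
We first show that, for $\|w\|_1=\|w'\|_1=1$ and uniformly in $n$,
\begin{equation}\label{eq:l1}
d(Z_w,Z_{w'})\to0\quad\Longrightarrow\quad\|w-w'\|_1\to0.
\end{equation}
We may assume $w'\neq-w$. The variable
\[Y:=\log\frac{|Z_{w+w'}|}{\|w+w'\|_1}-\tfrac12\log|Z_w|-\tfrac12\log|Z_{w'}|\]
has mean zero and $L^2$ norm bounded by an absolute constant. On the event $Z_wZ_{w'}>0$, it is at least $\log\cosh(\frac12\log(Z_w/Z_{w'}))\ge0$. By the Cauchy--Schwarz inequality on the complement, the integral of $Y$ over this event is $O(d(Z_w,Z_{w'})^{1/2})$. Hence $Z_w/Z_{w'}\to1$ in probability. So $Z_{w-w'}\to0$ in probability, which proves \eqref{eq:l1}.

Suppose now that, along a sequence $s\to0$, invertible maps $A$ satisfy $\sup_vd(Z'_v,Z_{Av})\to0$. By the first assertion and \eqref{eq:l1},
\begin{equation}\label{eq:mazur}
\sup_{w\ne0}\left\|\frac{AM(w)}{\|AM(w)\|_1}-\frac w{\|w\|_1}\right\|_1\to0 .
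\end{equation}
Taking $w=e_i$ gives $Ae_i=\lambda_i(e_i+o(1))$ with $\lambda_i>0$. Taking $w=e_1+e_i$ gives $\lambda_i/\lambda_1\to1$. Both estimates are uniform in $i$, so $A/\lambda_1-\mathrm{Id}\to0$ in the operator norm of $\ell_1^n$. Therefore \eqref{eq:mazur} remains true with $A$ removed.

Finally, take $w=(1,\frac1{n-1},\dots,\frac1{n-1})$. Then $\|M(w)-e_1\|_1=(n-1)^{-s}\to0$, whereas $w/\|w\|_1$ is at $\ell_1$ distance one from $e_1$. This is a contradiction. \qed

\begin{thebibliography}{99}
\bibitem[Chornomaz et~al.(2024)]{CMW} B.~Chornomaz, S.~Moran and T.~Waknine. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784, 2024.
\bibitem[Frick et~al.(2026)]{FHV} F.~Frick, K.~Hosseini and A.~Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510, 2026.
\bibitem[Goemans and Williamson(1995)]{GW} M.~X. Goemans and D.~P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{Journal of the ACM}, 42, 1995.
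\bibitem[Hyers(1941)]{Hyers} D.~H. Hyers. On the stability of the linear functional equation. \emph{Proceedings of the National Academy of Sciences}, 27, 1941.
\bibitem[Kalton(1978)]{Kalton} N.~J. Kalton. The three space problem for locally bounded $F$-spaces. \emph{Compositio Mathematica}, 37, 1978.
\bibitem[Kalton and Ostrovskii(1999)]{KO} N.~J. Kalton and M.~I. Ostrovskii. Distances between Banach spaces. \emph{Forum Mathematicum}, 11, 1999.
\bibitem[Kamath et~al.(2020)]{KMS} P.~Kamath, O.~Montasser and N.~Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. In \emph{Conference on Learning Theory}, 2020.
\bibitem[Kim and Samworth(2016)]{KS} A.~K.~H. Kim and R.~J. Samworth. Global rates of convergence in log-concave density estimation. \emph{Annals of Statistics}, 44, 2016.
\bibitem[Kim et~al.(2026)]{KLM} D.~Kim, S.~Lim and F.~M\'emoli. The Gromov--Hausdorff distance between consecutive spheres. arXiv:2608.13264, 2026.
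\bibitem[Koll\'ar et~al.(2020)]{KLOS} J.~Koll\'ar, M.~Lieblich, M.~Olsson and W.~Sawin. Topological reconstruction theorems for varieties. arXiv:2003.04847, 2020.
\bibitem[Lim et~al.(2023)]{LMS} S.~Lim, F.~M\'emoli and Z.~Smith. The Gromov--Hausdorff distance between spheres. \emph{Geometry \& Topology}, 27, 2023.
\bibitem[Lov\'asz and Vempala(2007)]{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.
\bibitem[Matou\v{s}kov\'a(2002)]{Mat} E.~Matou\v{s}kov\'a. Almost isometries of balls. \emph{Journal of Functional Analysis}, 190, 2002.
\bibitem[M\'emoli et~al.(2025)]{MVW} F.~M\'emoli, B.~Vose and R.~C. Williamson. Geometry and stability of supervised learning problems. \emph{Journal of Machine Learning Research}, 26, 2025. arXiv:2403.01660.
\bibitem[Nelson et~al.(2026)]{Nelson} W.~Nelson, M.~Fumero, T.~Karaletsos and F.~Locatello. Statistical and structural identifiability in representation learning. arXiv:2603.11970, 2026.
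\bibitem[Nielsen et~al.(2026)]{Nielsen} B.~M.~G. Nielsen, E.~Marconato, L.~Gresele, A.~Dittadi and S.~Buchholz. Logit distance bounds representational similarity. arXiv:2602.15438, 2026.
\bibitem[Nikishin(1970)]{Nik} E.~M. Nikishin. Resonance theorems and superlinear operators. \emph{Russian Mathematical Surveys}, 25, 1970.
\end{thebibliography}

\end{document}
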